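# The Lowest Entry Trajectory: Conditions for Simultaneous Minimum Time and Minimum Heat Load

Claude

*Autonomous unpublished manuscript*

**Minimum-time and minimum-heat-load entry trajectories are usually computed separately and by local methods. This paper gives conditions under which they are the same trajectory, and characterizes that trajectory globally. The setting is path-constrained, bank-modulated flight over a nonrotating sphere, with energy-scheduled aerodynamics and no small-angle or equilibrium-glide approximation. The vehicle must be able to direct at least as much lift downward as upward, and enough to stay down on the constraint boundaries. The terminal flight-path angle is restricted, and two lift-down arcs determined by the end conditions must be subcircular and satisfy explicit inequalities. Then, if the problem is feasible, one feasible trajectory lies at or below every other at every energy. It solves an obstacle problem and, when the landing site is free, it is the unique global minimizer of every integral index that increases with altitude. If the bank limit is less than 180 deg, it remains optimal for an open set of prescribed landing sites and headings. For all other sites it gives lower bounds and an inequality between excess heat load and excess time.**

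## I. Introduction

Constrained entry trajectories are now computed quickly by collocation and by successive convex programming [1, 2]. Because the dynamics are nonlinear, these methods do not certify global optimality, and each performance index is treated as a new problem.

The formulation of Liu, Shen, and Lu [1] suggests that some of these problems are not really different. With energy as the independent variable, the limits on heating rate, dynamic pressure, and load become a single floor on the altitude. Flight time and heat load become integrals of functions that increase with altitude. In the X-33 example of Ref. [1], the two optimal trajectories differ in heat load by only about 1.5%. This raises the question studied here: is there a feasible trajectory that is lower than all others at every energy? If so, it is optimal for all such indices at once.

The answer is not evident. The control acts on the second derivative of the altitude and is bounded on both sides, so the lower envelope of two feasible trajectories is generally not flyable. The phugoid oscillation also defeats the usual comparison principle. A vehicle that pulls up may fall back more steeply and pass beneath one that did not.

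Flying near the constraint boundary to reduce heat load is a familiar design rule. Its closest mathematical treatment is by Bonnard, Faubourg, Launay, and Trélat [3–5]. They derive small-time local syntheses for the state-constrained Shuttle problem, approximate the optimum by a concatenation of bang and boundary arcs, and compute it by multiple shooting. Hermant [6] determines the arc structure numerically by homotopy. For aerocapture, Zucchelli and Mooij [7] show that bang-bang bank histories minimize whole classes of heat loads. Extreme feasible profiles are known in speed planning, for first-order constraints [8] and for jerk constraints of which one side has been dropped [9]. None of these works gives a global solution of the path-constrained entry problem.

This paper gives such a solution for a nonrotating planet, under the assumptions of Secs. II and III. A comparison of angular momenta shows that no feasible trajectory passes beneath the lift-down arcs issuing from the two end states. These arcs and the floor form an obstacle whose corners all point downward. The lowest curve above this obstacle that respects the lift-up limit then respects the lift-down limit automatically. This last step adapts two classical ideas, Perron's method [10] and the two-sided estimate of Lewy and Stampacchia [11], and is proved here in full.

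## II. Problem Formulation

### A. Dynamics and Constraints

Lengths are scaled by the planetary radius and accelerations by the surface gravity, as in Ref. [1]. The independent variable is $e=1/r-V^2/2$, with $e\in[e_0,e_f]$. For a nonrotating planet the radius $r$ and flight-path angle $\gamma$ satisfy

$$r'=\frac{\sin\gamma}{D},\qquad \gamma'=\frac{Eu}{V^2}-\frac{g\cos\gamma}{D} \tag{1}$$

where $u=\cos\sigma$, $\sigma$ is the bank angle, and

$$V^2=\frac2r-2e,\qquad D=\kappa(e)\rho(r)V^2,\qquad g=\frac{1-rV^2}{r^2V^2}=-\partial_r\ln(rV) \tag{2}$$

The drag parameter $\kappa(e)$, the lift-to-drag ratio $E(e)$, and the density $\rho(r)$ are positive $C^2$ functions, and $\beta=-\rho_r/\rho>0$. A state is *subcircular* if $rV^2<1$. Since $rV^2=2-2er$, every state above a subcircular state of the same energy is also subcircular.

The bank limits are

$$\omega_l\le u\le\omega_h,\qquad 0<\omega_h\le-\omega_l\le1 \tag{3}$$

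This includes unrestricted bank and the limits $15^\circ\le|\sigma|\le165^\circ$ of Ref. [1]. Write $k(e)=-\omega_lE(e)$.

The path constraints confine the trajectory to the *corridor*

$$\bar l(e)\le r\le r_{\max}(e),\qquad \bar l=\max_i l_i \tag{4}$$

The *floor* $\bar l$ is the maximum of finitely many $C^2$ curves. One of them expresses the limit $\dot Q\le\dot Q_{\max}$ on the heating rate $\dot Q=k_Q\sqrt\rho\,V^{3.15}$. The ceiling $r_{\max}$ is continuous, and $\beta r^2V^2>0.3$ throughout the corridor. On Earth this excludes only speeds below about 150 m/s.

The end conditions are

$$r(e_0)=r_0,\quad \gamma(e_0)=\gamma_0\le0,\qquad r(e_f)=r_f,\quad \gamma_1\le\gamma(e_f)\le\gamma_2 \tag{5}$$

where $|\gamma_1|\le\gamma_2<\pi/2$. Level arrival is the case $\gamma_1=\gamma_2=0$.

A trajectory is *feasible* if it satisfies Eqs. (1) and (3)–(5) with measurable $u$ and $|\gamma|<\pi/2$. It is determined by its profile $r(e)$. The landing site is free until Sec. IV.

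### B. Performance Indices

An index

$$J=\int_{e_0}^{e_f}\Gamma(e,r)\,de \tag{6}$$

is called *monotone* if $\Gamma$ is continuous and strictly increasing in $r$ on the corridor. The flight time $T$ has $\Gamma_T=1/(DV)$ and the heat load $Q$ has $\Gamma_Q=\dot Q\,\Gamma_T$. Both are monotone, because

$$\partial_r\Gamma_T=\Big(\beta+\frac{3}{r^2V^2}\Big)\Gamma_T,\qquad \partial_r\Gamma_Q=\Big(\frac\beta2-\frac{0.15}{r^2V^2}\Big)\dot Q\,\Gamma_T \tag{7}$$

The path length, with $\Gamma=1/D$, is also monotone.

## III. The Lowest Trajectory

### A. End Arcs and Assumptions

Two *end arcs* are obtained by integrating Eq. (1) with $u=\omega_l$:

- The *dive* runs forward from $(e_0,r_0,\gamma_0)$ until it first meets the floor, at $e_a$.
- The *push-over* runs backward from $(e_f,r_f,\gamma_2)$ until it first meets the floor, at $e_b$.

On either arc, let $R(e)$ be the radius, $V_R(e)$ the speed, and $A(e)=|\gamma|$. Put $j=1$ on the dive and $j=-1$ on the push-over.

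**Assumption 1**

Wherever $l_i=\bar l$ in $[e_a,e_b]$, we have $|Dl_i'|<1$, and the control $u_b$ for which $r=l_i$ solves Eq. (1) satisfies $u_b\ge\omega_l$.

**Assumption 2**

Both end arcs meet the floor, with $e_0<e_a<e_b<e_f$. They are subcircular and have $A<\pi/2$. The inequality

$$RV_R^2<\cos2A-\frac{j\sin2A}{k} \tag{8}$$

holds along the push-over. Along the dive, either Eq. (8) holds, or

$$\underline A(e):=|\gamma_0|-\int_{e_0}^{e}\frac{\omega_hE(\tilde e)}{V^2(\tilde e,r_0)}\,d\tilde e>0$$

and

$$\beta_0\min_e\big(\sin A\,\sin\underline A\big)>\operatorname{osc}g+\max_e\frac{2\tan A\,(\tan A+1/k)}{R^2V_R^2} \tag{9}$$

In the second alternative, $V>0$ is required on the region $e_0\le e\le e_a$, $R(e)\le r\le r_0$. The quantities $\beta_0=\min\beta$ and $\operatorname{osc}g=\max g-\min g$ are taken over that region.

**Remark 1:**

Assumption 1 says that the vehicle has enough downward lift to avoid ballooning off the floor. It does not require $u_b\le\omega_h$, so parts of the floor may be impossible to fly.

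**Remark 2:**

Assumption 2 is checked by integrating two initial value problems. Condition (8) does not contain the density, and suits entries that are well below circular speed. Condition (9) suits near-circular entries that reach the floor before the vehicle could level off. Section V verifies one example of each kind.

### B. Main Result

**Proposition 1**

*Let Assumptions 1 and 2 hold, and suppose that a feasible trajectory exists.*

1. *There is a feasible trajectory $r_*$ such that $r_*(e)\le r(e)$ for every feasible $r$ and every $e\in[e_0,e_f]$.*
2. *It is the unique global minimizer of every monotone index, and in particular of flight time, heat load, and path length.*
3. *There are $e_1\in[e_0,e_a]$ and $e_2\in[e_b,e_f]$ such that $r_*$ follows the dive on $[e_0,e_1]$ and the push-over on $[e_2,e_f]$. Almost everywhere between them, it either lies on the floor or flies with $u=\omega_h$.*

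*Proof:* See the Appendix.

**Remark 3:**

The trajectory $r_*$ also reaches every intermediate energy in the least time and with the least accumulated heat. Lowering the ceiling either leaves $r_*$ unchanged or makes the problem infeasible. Thus, under the hypotheses of Proposition 1, a phugoid-suppressing ceiling such as the one in Ref. [1] never costs time or heat when the landing site is free.

**Remark 4:**

Suppose that the floor changes its active curve finitely often, and that $\omega_h-u_b$ changes sign finitely often. Then $r_*$ has finitely many arcs.

To see this, consider a lift-up arc that leaves and rejoins one smooth piece of the floor on which $\omega_h-u_b$ has one sign. The difference $z=r_*-\bar l$ has $z=z'=0$ at both ends. By Eq. (A5) it satisfies

$$z''=a_1z'+a_0z+b\,(\omega_h-u_b)$$

with $b>0$ and with $a_0,a_1$ uniformly bounded. The Cauchy kernel of such an equation is positive over a fixed length of energy. On a shorter arc, $z$ could return to zero only if it vanished identically. Hence there are finitely many arcs of this kind, and every other lift-up arc meets one of finitely many exceptional points.

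**Remark 5:**

The construction has a convex form in the classical shallow-entry approximation with constant $\kappa$ and $\beta$ [12]. With $x=-\ln V$ and $y=D/V^2$, the lift-up limit at subcircular speed reads

$$\big(y_{xx}/\beta+E\omega_h\big)\,y\ge V^{-2}-1$$

This is a rotated second-order cone. The nonconvex lift-down limit is the one that Lemma 2 in the Appendix makes redundant. Provided that the analogues of Assumption 1 and Lemma 1 hold in that model, its lowest trajectory is found by maximizing $\int y\,dx$ subject to this cone, the end values, and the linear bound given by the obstacle. No successive linearization is needed.

### C. Arbitrary Entry States

Without any hypothesis on the dive, optimal trajectories are still independent of the index once they have reached the floor.

**Proposition 2**

*Let the initial state be arbitrary, possibly supercircular, and let the push-over satisfy its part of Assumption 2. Suppose that $\hat r$ minimizes a monotone index and touches the floor at $e_c\in(e_0,e_b)$, and that Assumption 1 holds on $[e_c,e_b]$. Then $\hat r\le r$ on $[e_c,e_f]$ for every feasible $r$.*

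*Proof:* See the Appendix.

In particular, if a minimum-time and a minimum-heat-load trajectory both satisfy these hypotheses, they coincide after the later of their two contact points.

## IV. Prescribed Landing Site

Let $n$ be the unit position vector, $\tau$ the unit heading vector, and $\chi=\operatorname{sign}\sigma$. The lateral equations are

$$n'=\lambda\tau,\qquad \tau'=-\lambda n+\chi\nu\,\tau\times n,\qquad \lambda=\frac{\cos\gamma}{rD},\quad \nu=\frac{E\sqrt{1-u^2}}{V^2\cos\gamma} \tag{10}$$

with given initial values. The sign $\chi$ does not enter Eq. (1). A *target* is a terminal pair $(n,\tau)$, that is, a longitude, latitude, and heading. Let $\mathcal K$ be the set of targets reached by flying $r_*$ with some measurable $\chi(e)\in\{-1,1\}$. Let $T_*$ and $Q_*$ be the time and heat load of $r_*$.

**Proposition 3**

*Assume the hypotheses of Proposition 1.*

1. *For a target in $\mathcal K$, the optimal trajectories of all monotone indices are the same: they are the trajectories with profile $r_*$ that reach the target.*
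2. *If $\omega_l>-1$, then $\mathcal K$ contains a nonempty open set of targets, each reached with three bank reversals.*
3. *Every feasible trajectory, whatever its target, satisfies*

$$0\le Q-Q_*\le\tfrac12\dot Q_{\max}\,(T-T_*) \tag{11}$$

*Proof:* Part 1 follows from Proposition 1.

For part 3, Eq. (7) gives $0<\partial_r\Gamma_Q\le\frac12\dot Q_{\max}\,\partial_r\Gamma_T$ in the corridor. Integrate this over the region between $r_*$ and $r$.

For part 2, choose an open interval on which $u_*$ is constantly $\omega_l$ or $\omega_h$. One exists, because $r_*$ either follows the whole dive or has a lift-up arc. On this interval $\lambda$ and $\nu$ are continuous and positive.

Place reversals at $\bar e-\eta$, $\bar e$, and $\bar e+2\eta$ in the interval, with $\chi=1$ just after $\bar e$. Moving a reversal by $de$ rotates the remaining ground track about the position vector at that reversal, through the angle $\pm2\nu\,de$ to first order. The rotation group acts simply transitively on targets. The map from the three reversal energies to the target is therefore a local diffeomorphism if the three position vectors are linearly independent.

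Along the vectors $\tau$ and $\tau\times n$ at $\bar e$, the two outer position vectors have leading-order components

$$\big(-\lambda\eta,\ -\tfrac12\lambda\nu\eta^2\big),\qquad \big(2\lambda\eta,\ 2\lambda\nu\eta^2\big)$$

Their determinant is $-\lambda^2\nu\eta^3+o(\eta^3)$, which is nonzero for small $\eta$. ∎

**Remark 6:**

For any target, Eq. (11) bounds the heat penalty of choosing the minimum-time trajectory by $\frac12\dot Q_{\max}(T-T_*)$.

**Remark 7:**

The cone relaxation of Ref. [1] amounts to allowing $|\chi|\le1$, and it leaves the feasible profiles unchanged. For a target constructed in part 2, replace $\chi$ by $(1-\epsilon)\chi$. By the implicit function theorem, the reversals can be moved to reach the same target at the same cost. The unregularized nonlinear relaxation therefore has optimal solutions strictly inside the cone. This agrees with the numerical behavior reported in Remark 4 of Ref. [1].

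## V. Verification of the Assumptions

This section checks the assumptions by direct estimates. It does not address feasibility. Take constant $\kappa$ and $E$, bank limits of $15^\circ$ and $165^\circ$, and an Earth atmosphere with surface density 1.225 kg/m³ and scale height 7.2 km. Then $1/\beta\approx0.001129$.

Along a subcircular end arc, let $x$ be the accumulated value of $|de|/V^2$, and put $y=D/V^2$. Let $A_0$ be the starting angle and $\Delta r$ the altitude lost. From Eq. (1),

$$\frac{dA}{dx}=k+\frac{g\cos A}{y},\qquad \frac{dy}{dx}=\beta\sin A$$

Hence $A\ge A_0+kx$, and

$$\cos A_0-\cos(A_0+kx)\le\frac{ky}{\beta},\qquad \cos A_0-\cos A\le\frac{ky}{\beta}+\Delta r\max g \tag{12}$$

Each floor curve has the form $\rho V^m=\text{const}$, with $m=2$ or $6.3$. Along it, $r$ and $V$ decrease, and

$$r'=-\frac{m}{\beta V^2+m/r^2},\qquad \sin|\gamma|=\frac{my}{\beta}\Big(1+\frac{m}{\beta r^2V^2}\Big)^{-1}$$

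The last factor decreases, so $(\ln\sin|\gamma|)'\le-\beta r'\le m/V^2$. At subcircular speed, Eq. (1) then gives $Eu_b\ge-m\tan|\gamma|$. Assumption 1 therefore holds if $m\tan|\gamma|\le k$ on the floor.

### A. High-Lift Glider

Use the CAV-H data of Ref. [1]:

- $E=3.5$, so that $k\approx3.38$;
- entry at 121.9 km, 7400 m/s, and $\gamma_0=-1^\circ$;
- level arrival at 28 km and 2000 m/s;
- load at most 2.5, so that $D\le0.687$, and dynamic pressure at most 70 kPa.

The heating limit and $\kappa$ may have any values for which the end states lie strictly above the floor.

On the dive, as long as $V^2\ge0.8$, the two limits give $y\le0.859$ and $\Delta r\le0.0123$. The first bound in Eq. (12) gives $x\le0.0241$, and hence $e-e_0\le0.022$. Thus $V^2\ge0.83$, and these bounds persist until the floor is met. It follows that $0.093\le1-RV_R^2\le0.152$ and $g\le0.18$. The second bound in Eq. (12) gives $A\le0.107$. Condition (8) holds, because

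$$1-\cos2A+\frac{\sin2A}{k}\le0.087<0.093$$

On the push-over, the dynamic pressure starts above 50 kPa. Therefore $0.064\le V^2\le0.09$, $\Delta r\le0.0004$, $y\le10.8$, and $g\le16$. Equation (12) gives $A\le18^\circ$. Thus $\cos2A>0.8>RV_R^2$, and Eq. (8) holds.

On the floor between the two arcs, $y\le10.8$, so $m\tan|\gamma|<0.49<k$. Both assumptions hold.

### B. Near-Circular Entry

Let $E=1$, so that $k\approx0.966$. Take entry at 121.9 km with $\gamma_0=-1.25^\circ$ and a speed of 7790 m/s, which is 99.5% of circular speed. Condition (8) fails at the initial point.

Suppose that for $e\le e_0+0.02$ the floor lies above 70 km and has $y\le0.4$. This corresponds to a heating limit reached at a drag of at most about 0.4 g. Equation (12) then gives

$$kx\le0.015,\qquad e-e_0\le0.0156,\qquad 0.002<1-rV^2<0.043,\qquad 0<g<0.045,\qquad \tan A\le0.046$$

Also $\underline A\ge|\gamma_0|-1.02\,kx>0$. Combining this with $A\ge|\gamma_0|+kx$ shows that the left side of Eq. (9) exceeds 0.21. The right side is below 0.15. The dive therefore satisfies Assumption 2.

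## VI. Conclusions

Under explicit conditions on the floor and on two lift-down arcs, a feasible entry problem over a nonrotating planet has a lowest trajectory. Minimum time and minimum heat load are then one problem when the landing site is free or belongs to $\mathcal K$. Its global solution is made of a dive, floor arcs, lift-up arcs, and a push-over.

The conditions are sufficient, and no claim is made that they are sharp. Planetary rotation, no-fly zones, bank-rate limits, and bank limits violating Eq. (3) are not covered. For targets outside $\mathcal K$, the optimal trajectory is not determined here. In particular, the X-33 computation that prompted the question, which includes rotation and a different terminal angle range, lies outside the propositions.

## Appendix: Proofs of Propositions 1 and 2

### A. The End Arcs Are Lower Bounds

**Lemma 1**

*Let an end arc satisfy its conditions in Assumption 2. Then every feasible trajectory has $r\ge R$ on the energy interval of that arc. If equality holds at an interior point, it holds from the start of the arc up to that point.*

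*Proof:* Put $t=je$, so that the arc is traversed with $t$ increasing from some $t_0$. Along it $dR/dt=-\sin A/D$, and $A$ increases because $g>0$.

By Eqs. (1) and (2), the angular momentum $h=rV\cos\gamma$ satisfies $(\ln h)'=-(1+Eu\tan\gamma)/V^2$. Since $E|u|\le k$,

$$\frac{d\ln h}{dt}\ge-\Phi,\qquad \Phi=\frac{j+k\tan|\gamma|}{V^2} \tag{A1}$$

with equality on the end arc. Let $H$ and $\Phi_R$ be the values of $h$ and $\Phi$ on the arc, and put $N=\ln(h/H)$.

First increase the starting angle of the arc by a small $\epsilon>0$, keeping its energy interval and the same notation. The hypotheses are strict inequalities, so they persist. At $t_0$ we now have $r=R$ and $|\gamma|<A$. Hence $N>0$ and $\Phi<\Phi_R$ there.

Suppose that $t_1$ is the first point at which $\Phi=\Phi_R$. By Eq. (A1), $N$ is increasing and positive on $[t_0,t_1]$. At any point of this interval where $r=R$, the inequality $N>0$ gives $|\gamma|<A$, and so $d(r-R)/dt>0$. Thus $r>R$ on $(t_0,t_1]$. We show that $\Phi<\Phi_R$ at $t_1$, which is a contradiction.

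*Case 1: Eq. (8) holds.* Fix the energy at $t_1$. For $\varrho\in[R,r]$, define $\alpha(\varrho)$ by $\varrho V\cos\alpha=H$. The product $\varrho V$ decreases with $\varrho$, and $rV\ge h>H$. Hence $0<\alpha\le A$ and $|\gamma|<\alpha(r)$. Differentiation gives

$$\frac{d}{d\varrho}\,\frac{j+k\tan\alpha}{V^2}=\frac{k}{\varrho^2V^4\sin\alpha\cos\alpha}\Big[\varrho V^2-\cos2\alpha+\frac{j\sin2\alpha}{k}\Big] \tag{A2}$$

The sinusoid $\cos2\alpha-j\sin2\alpha/k$ exceeds the positive number $RV_R^2$ at $\alpha=0$ and at $\alpha=A<\pi/2$. The intervals on which it fails to do so are longer than $\pi/2$, so it exceeds that number on all of $[0,A]$. Since $\varrho V^2\le RV_R^2$, the derivative in Eq. (A2) is negative. Therefore $\Phi<\Phi_R$.

*Case 2: the arc is the dive and Eq. (9) holds.* Now $t=e$. Put $\alpha=-\gamma$. On $[t_0,t_1]$ we have $g>0$, so $\alpha'\ge-\omega_hE/V^2$. By continuation, $r\le r_0$ and $\alpha\ge\underline A>0$ on this interval.

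Let $\Delta>0$ be the value of $r-R$ at $t_1$, and let $t_2\le t_1$ be the first point at which this value is attained. At $t_2$ we have $r'\ge R'$, and so

$$\frac{\sin A}{\sin\alpha}\ge\frac{D(e,R)}{D(e,r)}\ge\exp(\beta_0\Delta)$$

Put $\mu=\min_e(\sin A\sin\underline A)$. At $t_2$ it follows that

$$\ln\frac{\cos\alpha}{\cos A}\ge\tfrac12\big(\sin^2A-\sin^2\alpha\big)\ge\sin A\sin\alpha\,\sinh(\beta_0\Delta)\ge\beta_0\mu\Delta \tag{A3}$$

At every energy, Eq. (2) gives $\ln(\cos\alpha/\cos A)=N+\int_R^r g\,d\varrho$. Since $N(t_1)\ge N(t_2)$, Eqs. (A3) and (9) imply that at $t_1$

$$\ln\frac{\cos\alpha}{\cos A}\ge(\beta_0\mu-\operatorname{osc}g)\Delta>\frac{2\tan A\,(\tan A+1/k)}{R^2V_R^2}\,\Delta \tag{A4}$$

In particular $\alpha<A$, so the left side is at most $\tan A\,(\tan A-\tan\alpha)$. Also $1-V^2/V_R^2\le2\Delta/(R^2V_R^2)$. Hence

$$k(\tan A-\tan\alpha)>(1+k\tan A)\big(1-V^2/V_R^2\big)$$

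which is the inequality $\Phi<\Phi_R$.

In both cases $t_1$ does not exist. Letting $\epsilon\to0$ shows that $r\ge R$, and that $N$ is nonnegative and nondecreasing.

Finally, suppose that $r=R$ at an interior point. The slopes agree there, so $N=0$ at that point and at all earlier ones. Near the point, and on its earlier side, both profiles solve

$$\frac{dr}{dt}=-\frac{\sqrt{1-H^2/(rV)^2}}{D}$$

This equation is locally Lipschitz where $A>0$, which holds for all $t>t_0$. By uniqueness and continuation, the profiles coincide back to $t_0$. ∎

### B. An Obstacle Problem

Let $I$ be a compact interval, and let $F_-\le F_+$ be continuous on $I\times\mathbb R^2$, with $|F_\pm|\le M$. Call a Lipschitz function $v$ *upper* if $v''\le F_+(e,v,v')$ in the sense of distributions. Call it *lower* if $v''\ge F_-(e,v,v')$.

Equivalently, an upper function is semiconcave and satisfies its inequality at almost every point, in the sense of second-order Taylor expansions. Indeed, the singular part of the second derivative of a semiconcave function is nonpositive. The same statement holds for lower functions, with semiconvexity in place of semiconcavity.

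**Lemma 2**

*Let $\ell$ be lower and $\hat r$ upper, with $\ell\le\hat r$ and equality at both ends of $I$. Then there is a least upper function $w\ge\ell$. Its derivative is Lipschitz, $w''=F_+(e,w,w')$ on $\{w>\ell\}$, and $F_-\le w''\le F_+$ almost everywhere on $I$.*

*Proof:* The minimum $v$ of two upper functions $v_1,v_2$ is semiconcave. At almost every point where $v=v_i$, we have $v'=v_i'$ and $v''\le v_i''$. Thus $v$ is upper. It is therefore enough to find a least member of the class $\mathcal U$ of upper functions between $\ell$ and $\hat r$.

Each $v\in\mathcal U$ agrees with $\hat r$ at the ends. Its slope is bounded above at the left end, and below at the right end, by the Lipschitz bounds of $\hat r$. Together with $v''\le M$, this makes $\mathcal U$ equi-Lipschitz.

Since $\mathcal U$ is closed under minima, $w=\inf\mathcal U$ is the uniform limit of a decreasing sequence in $\mathcal U$. By uniform semiconcavity, the derivatives converge almost everywhere. Dominated convergence shows that $w$ is upper.

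Let a $C^2$ function $\phi$ touch $w$ locally from above at an interior point $\bar e$. If $w(\bar e)=\ell(\bar e)$, then $\phi$ also touches $\ell$ from above, so $\phi''(\bar e)\ge-M$. If $w(\bar e)>\ell(\bar e)$, we claim that

$$\phi''\ge F_+(\bar e,\phi,\phi')\quad\text{at }\bar e$$

Otherwise, for small $\eta,\delta>0$, the function

$$\tilde\phi=\phi+\eta(e-\bar e)^2-\eta\delta^2/2$$

is upper and exceeds $\ell$ on $|e-\bar e|\le\delta$. It exceeds $w$ near the ends of that interval and is below $w$ at $\bar e$. Replacing $w$ there by $\min(w,\tilde\phi)$ gives a smaller member of $\mathcal U$, which is impossible.

Thus $\phi''(\bar e)\ge-M$ in both cases. It follows that $w+Me^2/2$ is convex: if it rose above a chord, a strictly concave parabola would touch it from above at an interior point. Hence $|w''|\le M$.

Apply the claim to the Taylor polynomials of $w$ plus $\eta(e-\bar e)^2$, and let $\eta\to0$. This gives $w''\ge F_+$ almost everywhere on $\{w>\ell\}$. So equality holds there, and $w$ is $C^2$ on that set. Almost everywhere on $\{w=\ell\}$, we have $w'=\ell'$ and $w''=\ell''\ge F_-$. ∎

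### C. Proof of Proposition 1

For $|Dr'|<1$, Eq. (1) is equivalent to $r''=F(e,r,r',u)$, where

$$F(e,r,p,u)=\frac1D\Big[c\Big(\frac{Eu}{V^2}-\frac{gc}{D}\Big)-(D_e+D_rp)\,p\Big],\qquad c=\sqrt{1-D^2p^2} \tag{A5}$$

The function $F$ is affine and strictly increasing in $u$. The bank limits are therefore equivalent to $F(\cdot,\omega_l)\le r''\le F(\cdot,\omega_h)$.

*The obstacle.* Let $\ell=R$ on the two end arcs and $\ell=\bar l$ on $[e_a,e_b]$. By Lemma 1, every feasible trajectory lies above $\ell$.

The floor is a maximum of smooth curves, so it is semiconvex. Each end arc lies above the floor and meets it at $e_a$ or $e_b$, so the slope of $\ell$ can only jump upward at these points. Hence $\ell$ is semiconvex. By Assumption 1 and the definition of the end arcs, $\ell''\ge F(e,\ell,\ell',\omega_l)$ almost everywhere.

*Truncation of the slope.* Fix a feasible trajectory $\hat r$. Choose $s_0<1$ so close to 1 that $|D\hat r'|<s_0$, that $|D\ell'|<s_0$ for all one-sided derivatives, and that

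$$\frac{\omega_hE}{V^2}>\frac{g\sqrt{1-s_0^2}}{D}\quad\text{throughout the corridor} \tag{A6}$$

This is possible because the corridor is compact and $\omega_h>0$.

For $s_1\in[s_0,1)$, restrict $F(\cdot,\omega_l)$ and $F(\cdot,\omega_h)$ to the compact set where $(e,r)$ is in the corridor and $|Dp|\le s_1$. Extend them to bounded continuous functions $F_-\le F_+$. Then $\ell$ is lower and $\hat r$ is upper. Lemma 2 gives a function $w$ with $\ell\le w\le\hat r$.

*The truncation is inactive.* Put $s=Dw'$. At an interior point where $w=\ell$, the slope $w'$ lies between the one-sided slopes of $\ell$. At $e_0$ and $e_f$, it lies between $\ell'$ and $\hat r'$. Thus $|s|<s_0$ wherever $w=\ell$.

On a component of $\{w>\ell\}$, we have $w''=F_+$. At a point of this component where $|s|=s_0$, Eqs. (A5) and (A6) give

$$s'=c\Big(\frac{\omega_hE}{V^2}-\frac{gc}{D}\Big)>0$$

So $s$ can cross the levels $\pm s_0$ only upward. It begins and ends strictly between them, and therefore stays strictly between them.

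*Feasibility.* It follows that $w$ solves Eq. (1) with $\gamma=\arcsin s$ and an admissible control. It lies in the corridor and has the required end values. At $e_0$ we have $\ell'=\hat r'$, so its initial angle is $\gamma_0$. At $e_f$, its angle lies between that of $\hat r$ and $\gamma_2$. Hence $w$ is feasible.

*Minimality.* Every feasible trajectory with $|\sin\gamma|\le s_1$ is an upper function above $\ell$, so it lies above $w$. The functions $w$ obtained from two values of $s_1$ are both feasible with $|\sin\gamma|<s_0$, so each lies above the other. Thus $w$ does not depend on $s_1$. Every feasible trajectory has $\max|\sin\gamma|<1$, so $r_*=w$ satisfies part 1.

Part 2 follows because $\Gamma$ is strictly increasing in $r$ and the profiles are continuous.

For part 3, Lemma 1 shows that $r_*$ agrees with each end arc on an interval, possibly a single point, at the corresponding end. It lies strictly above the rest of the interior of that arc. Wherever $r_*>\ell$, Lemma 2 gives $u=\omega_h$. ∎

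### D. Proof of Proposition 2

Repeat the preceding construction on $[e_c,e_f]$. The obstacle now consists of the floor and the push-over, and $\hat r$ is the given minimizer.

At $e_c$, the $C^1$ function $\hat r$ touches the semiconvex floor from above at an interior point of $[e_0,e_f]$. Hence the floor is differentiable there and has the same slope. The function $w$ lies between the two, so it has that slope as well.

Following $\hat r$ up to $e_c$ and $w$ afterward is therefore feasible. Since $w\le\hat r$ and $\hat r$ minimizes a monotone index, $w=\hat r$ on $[e_c,e_f]$ for every choice of $s_1$.

Now let $r$ be any feasible trajectory, and take $s_1$ close enough to 1. By Lemma 1 for the push-over, the restriction of $r$ to $[e_c,e_f]$ is an upper function above the obstacle. Lemma 2 gives $r\ge w=\hat r$ there. ∎
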